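# Generalized Linear Models in Non-interactive Local Differential Privacy with $\Theta(1/(p\alpha^2))$ Public Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much public unlabeled data is needed to estimate Generalized Linear Models (GLMs) in the Non-interactive Local Differential Privacy (NLDP) model, for sub-Gaussian covariates with constant conditional moments. In dimension $p$, Wang, Hu, Zhang, Gaboardi and Xu (2023) reach $\ell_\infty$-norm error $\alpha$ with $O(p^2\alpha^{-2})$ public samples, provided that $\alpha\ge\Omega(1/\sqrt p)$. They ask whether a consistent estimator exists and whether fewer public samples suffice.

We show that, with polynomially many users and $m$ public samples, the optimal error per coordinate is $\Theta(1/\sqrt{p(m+1)})$. The public sample complexity is therefore of order $1/(p\alpha^2)$, which *decreases* with the dimension. The same holds in $\ell_\infty$-norm up to logarithmic factors.

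In the first part we attain this rate for smooth GLMs and non-linear regressions, including non-monotone links, without changing the users' messages. In the second part we prove a matching lower bound for logistic regression. It holds for every NLDP protocol, even if the randomizers depend on the public data. In particular, $1/\sqrt p$ is exactly the accuracy at which public data becomes necessary. Finally, without the conditional moment assumption, $\Omega(p\alpha^{-2})$ public samples are required.

## 1 Introduction

GLMs are a standard tool for relating a response to many covariates, and they are often fitted to records that their owners do not wish to disclose.

**The problem:** A record is a pair $(x,y)\in\mathbb R^p\times\mathbb R$. For a known link function $f$, the target $w^*\in\mathbb R^p$ satisfies
$$\mathbb E[xy]=\mathbb E[xf(\langle x,w^*\rangle)].\tag{1}$$
With $f=\Phi'$, this is the first-order condition for the GLM risk $\mathbb E[\Phi(\langle x,w\rangle)-y\langle x,w\rangle]$. It also holds in the non-linear regression model $y=f(\langle x,w^*\rangle)+\text{noise}$.

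In the NLDP model each of $n$ users sends one privatized message to a server. Convex learning can require exponentially many users in this model (Dagan and Feldman, 2020). Wang et al. (2023) therefore give the server $m$ public unlabeled samples. They estimate the Ordinary Least Squares (OLS) vector from the messages and rescale it by a constant computed from the public data.

For non-Gaussian covariates, the OLS vector is only approximately proportional to $w^*$. Their error bound consequently contains a term $1/\sqrt p$ that does not decrease with $n$ or $m$, and they leave its removal open. They also observe that a few hundred public samples suffice in experiments, and conjecture that their bound on $m$ can be improved. This leads to our questions.

**Is the error $1/\sqrt p$ a limit of the NLDP model? How many public samples are needed to go below it?**

| Method | Private samples | Public samples | Range of $\alpha$ |
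|---|---|---|---|
| Wang et al. (2023), covariance factors hidden | $\tilde O(p^2\alpha^{-2}\epsilon^{-2})$ | $O(p^2\alpha^{-2})$ | $\Omega(1/\sqrt p)$ |
| The same, with these factors restored | $\tilde O(p^3\alpha^{-2}\epsilon^{-2})$ | $O(p\alpha^{-2})$ | $\Omega(1/\sqrt p)$ |
| **Theorem 4** | $\tilde O(p^3\alpha^{-2}\epsilon^{-2})$ | $0$ | $\Omega(1/\sqrt p)$ |
| **Theorem 4** | $\tilde O(p^3\alpha^{-2}\epsilon^{-2})$ | $\tilde O(p^{-1}\alpha^{-2})$ | $O(1/\sqrt p)$ |
| **Corollary 7** (lower bound) | at most $p^K\alpha^{-2}\epsilon^{-2}$ | $m+1\geq\Omega_K(p^{-1}\alpha^{-2})$ | all |

*Table 1: Sample complexities for $\ell_\infty$-norm error $\alpha\le1$ when $\|w^*\|_\infty=O(1)$. The second row substitutes a covariance $\Sigma\asymp I/p$ into the explicit error bound in Appendix C.2 of Wang et al. (2023), keeping their other parameters constant.*

Our contributions are as follows.

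1. We give an NLDP algorithm that is consistent in every sufficiently large dimension, for both GLMs and non-linear regressions. It rests on two exact forms of Stein's lemma. Their remainders involve no labels and have size $1/\sqrt p$ for a *single* sample, so $m$ public samples estimate them to accuracy $1/\sqrt{pm}$.
2. We prove that no NLDP protocol with polynomially many users improves on $1/\sqrt{p(m+1)}$. The main step constructs two logistic models that satisfy the conditional moment assumption exactly and share all moments up to any fixed order, but have different parameters.
3. We show that dropping the conditional moment assumption increases the public sample complexity by a factor of order at least $p^2$.

## 2 Related Work

For Gaussian covariates, the proportionality of $w^*$ and the OLS vector goes back to Brillinger (1982). Erdogdu et al. (2019) introduced the conditional moment assumption and bounded the deviation from proportionality using the zero-bias transformation of Goldstein and Reinert (1997). Wang et al. (2023) brought this estimator to the NLDP model and extended it to non-linear regressions. Both works bound the deviation, whereas we estimate it. Our correction is a Stein control variate, an idea from Monte Carlo integration (Oates et al., 2017).

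Labels enter the GLM risk only through $\mathbb E[xy]$ (Patrini et al., 2016), and Daniely and Feldman (2019) used a decomposition of this type to learn large-margin classifiers with unlabeled data. For a strongly convex risk, this observation already gives consistency: one estimates the label-free part by its public average. That average fluctuates on a scale corresponding to error $\sqrt{p/m}$, which is $p$ times our rate, and the argument does not cover non-monotone links. Public data in the local model has also been studied for halfspaces (Su et al., 2022), sparse linear regression (Zhu et al., 2024) and nonparametric classification (Ma and Yang, 2024).

Without public data, Zheng et al. (2017) fit smooth GLMs by polynomial approximation. The lower bounds of Dagan and Feldman (2020) concern worst-case distributions and specially chosen losses, and do not quantify the need for public data. From them and from Diakonikolas et al. (2017) we take the strategy of matching moments along a hidden direction. We combine it with the information contraction argument of Duchi et al. (2018). The new ingredient is a moment-matching construction that preserves all $2p$ conditional moment constraints.

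## 3 Preliminaries

For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For symmetric matrices the latter dominates the former. Throughout, $Z\sim\mathcal N(0,1)$. We write
$$\Sigma=\mathbb E[xx^T],\quad v=\Sigma^{-1/2}x,\quad \theta^*=\Sigma^{1/2}w^*,\quad w^{ols}=\Sigma^{-1}\mathbb E[xy],\quad\gamma=\mathbb Ef'(\langle x,w^*\rangle).$$

**Assumption 1.** The records satisfy $\|x\|_2\le r$ and $|y|\le Y$, and the following hold.

- (a) $\mathbb Ex=0$, and $\|\langle a,v\rangle\|_{L_q}\le\kappa\sqrt q$ for all unit vectors $a$ and all $q\ge1$.
- (b) $\|w^*\|_\infty\le W$, and $A=\sqrt p\,\Sigma^{1/2}$ satisfies $\|A\|_\infty,\|A^{-1}\|_\infty\le\rho$.
- (c) For each $j$, with $V_j=\sum_{i\ne j}\theta_i^*v_i$, we have $\mathbb E[v_j\mid V_j]=0$ and $\mathbb E[v_j^2\mid V_j]=1$.

Condition (c) is the constant conditional moment assumption. As in Erdogdu et al. (2019), "constant" means not depending on $V_j$, which is what the zero-bias argument requires. It holds, for example, when $v$ has independent coordinates.

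**Assumption 2.** The link function satisfies the following.

- (a) $|f^{(i)}|\le L$ for $1\le i\le5$.
- (b) $\gamma\ge1/\bar c$, and $\ell(c)=c\,\mathbb Ef'(c\langle x,w^{ols}\rangle)$ has $\ell'\ge M>0$ on $[0,\bar c]$.

Condition (b) is a form of the root condition of Wang et al. (2023). Condition (a) asks for two more derivatives than they do. It holds for the logistic, boosting and sigmoid functions in their worked examples.

**Definition 1 (Local Differential Privacy).** A randomizer $Q$ is $(\epsilon,\delta)$-LDP if $Q(E\mid o)\le e^\epsilon Q(E\mid o')+\delta$ for all records $o,o'$ and all events $E$.

**Our Model:** The $n$ users hold i.i.d. records, and the server holds $m\ge0$ further independent copies of $x$. Based on these copies and on shared randomness, the server chooses $(\epsilon,\delta)$-LDP randomizers $Q_1,\dots,Q_n$. Each user applies their randomizer once, and the server outputs an estimate. We assume $0<\epsilon<1$.

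## 4 Privately Estimating GLMs and Non-linear Regressions

We first make the approximate proportionality exact. For a function $\varphi$ and $v,\theta\in\mathbb R^p$, define
$$R_j^\varphi(v,\theta)=\theta_j^2\int_0^1(uv_j^3-v_j)\,\varphi''(\langle\theta,v\rangle-u\theta_jv_j)\,du.$$
Let $\Gamma(s)=\mathbb Ef'(sZ)$ and $g_s(t)=\int_0^1\mathbb Ef''(at+\sqrt{1-a^2}\,sZ)\,da$, and put
$$R=(R_1^f,\dots,R_p^f),\qquad S(v,\theta)=\sum_j\theta_jR_j^{g_{\|\theta\|_2}}(v,\theta).$$

**Lemma 2.** Let $b^*=\Sigma^{-1/2}\mathbb ER(v,\theta^*)$ and $\beta^*=\mathbb ES(v,\theta^*)$. Under Assumptions 1 and 2(a),
$$w^{ols}=\gamma w^*+b^*,\qquad\gamma=\Gamma(\|\theta^*\|_2)+\beta^*.$$

The vector $\theta^*$ lies in the cube $\mathcal C=[-\rho W/\sqrt p,\rho W/\sqrt p]^p$. Hence $S$ and the coordinates of $\Sigma^{-1/2}R$ have $L_2$-norm $O(1/\sqrt p)$. We use the public data only to estimate their means. Since these depend on $\theta^*$, we iterate on batches of doubling size.

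---

**Algorithm 1: Non-interactive LDP with Stein remainders**

**Input:** private records, $m$ public samples, $f$, $\epsilon,\delta$, and the bounds $r,Y,\rho W,\bar c$.

1. Each user releases $x_ix_i^T+E_{1,i}$ and $x_iy_i+E_{2,i}$. Let $\sigma^2=32\log(2.5/\delta)/\epsilon^2$. The matrix $E_{1,i}$ is symmetric with independent $\mathcal N(0,r^4\sigma^2)$ upper triangular entries, and $E_{2,i}\sim\mathcal N(0,r^2Y^2\sigma^2I)$.
2. The server averages the messages to obtain $\hat\Sigma$ and $\hat g$, and sets $\hat w^{ols}=\hat\Sigma^{-1}\hat g$. If $\hat\Sigma$ is not positive definite, it returns $0$.
3. Define $\mathrm{Scale}(b,\beta)=\hat cu$, where $u=\hat w^{ols}-b$ and
$$\hat c\in\arg\min_{c\in[0,\bar c]}\big|c\,\big(\Gamma(c\|\hat\Sigma^{1/2}u\|_2)+\beta\big)-1\big|.$$
4. Set $w^{(0)}=\mathrm{Scale}(0,0)$ and $J=\lfloor\log_2(m+1)\rfloor$.
5. For $i=1,\dots,J$:
   - Let $\theta^{(i)}$ be the projection of $\hat\Sigma^{1/2}w^{(i-1)}$ onto $\mathcal C$.
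   - Let $\bar R_i$ and $\bar S_i$ be the averages of $R(\hat\Sigma^{-1/2}x,\theta^{(i)})$ and $S(\hat\Sigma^{-1/2}x,\theta^{(i)})$ over $2^{i-1}$ unused public samples.
   - Set $w^{(i)}=\mathrm{Scale}(\hat\Sigma^{-1/2}\bar R_i,\bar S_i)$.

**Return** $\hat w=w^{(J)}$.

---

The messages in Step 1 are those of Wang et al. (2023). They depend on neither the link nor the public data.

**Theorem 3.** For $0<\epsilon,\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-NLDP.

**Theorem 4.** There are positive constants $C,c_0,p_0$, depending only on $\kappa,\rho,W,L,\bar c,M$, with the following property. Suppose that Assumptions 1 and 2 hold, $p\ge p_0$, and
$$\zeta:=r(r+Y)\sqrt{\frac{p^3\log p\,\log(2.5/\delta)}{n\epsilon^2}}\le c_0.$$
Then, with probability at least $0.99$ over the messages,
$$\max_j\mathbb E_{\rm pub}|\hat w_j-w_j^*|\le C\Big(\zeta+\frac1{\sqrt{p(m+1)}}\Big),$$
where $\mathbb E_{\rm pub}$ averages over the public data. On the same event,
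$$\mathbb E_{\rm pub}\|\hat w-w^*\|_\infty\le\begin{cases}C\big(\zeta+1/\sqrt p\big)&\text{if }m=0,\\[2pt] C\big(\zeta+\sqrt{\log p/(pm)}\big)&\text{if }m\ge\log^2p.\end{cases}$$

Thus no public data is needed for $\alpha\ge C'/\sqrt p$, and the estimator is consistent as $n,m\to\infty$.

**Remark 5 (Normalization).** Assumption 1(b) fixes the scale $\Sigma\asymp I/p$, at which $\langle x,w^*\rangle$ can have constant variance. This is the scale of the worked examples of Wang et al. (2023). Their general assumption is $\|x\|_1\le r$ with $\Sigma^{1/2}$ diagonally dominant and $\Sigma$ well conditioned, which for constant $r$ gives $\|\Sigma^{1/2}\|_\infty=O(1/\sqrt p)$. Such a design satisfies (b) after $x$ and $w^*$ are rescaled inversely, so consistency extends to it. Our lower bounds are for the scale $\Sigma=I/p$, and their instances have $\|x\|_2\le2$ and $\|x\|_1\asymp\sqrt p$.

## 5 Lower Bounds on the Public Sample Size

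In this section $f(t)=1/(1+e^{-t})$, $y\in\{0,1\}$, and $\mathbb P(y=1\mid x)=f(\langle x,w^*\rangle)$. Let $\mathcal L_p$ be the class of such models that satisfy Assumptions 1 and 2 with
$$\kappa=r=2,\quad \rho=Y=L=1,\quad W=3,\quad\bar c=6,\quad M=\tfrac12\mathbb E[Z^2f'(6Z)].$$
In this class the covariance $\Sigma=I/p$ is known.

### 5.1 Constant Conditional Moments

**Theorem 6.** For every integer $K\ge1$ there are $c_K,p_K>0$ such that the following holds. Let $p\ge p_K$, $m\ge0$, $n\le(m+1)p^K/\epsilon^2$ and $\delta\le1/(100n)$. For every $(\epsilon,\delta)$-NLDP protocol with $m$ public samples, some model in $\mathcal L_p$ has
$$\mathbb P\Big(|\hat w_1-w_1^*|>\frac{c_K}{\sqrt{p(m+1)}}\Big)\ge\frac38.$$

**Corollary 7.** Fix $K\ge4$. Let $p$ be sufficiently large, $\alpha\le1$, $0<\delta\le1/(100n)$, and
$$\frac{Cp^3\log p\,\log(2.5/\delta)}{\alpha^2\epsilon^2}\le n\le\frac{p^K}{\alpha^2\epsilon^2}.$$
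Let $m^*$ be the least $m$ for which some protocol has $\mathbb P(|\hat w_j-w^*_j|\le\alpha)\ge3/4$ for every $j$ and every model in $\mathcal L_p$. Then
$$m^*+1=\Theta_K\Big(1+\frac1{p\alpha^2}\Big).$$
For $\ell_\infty$-norm error, the same lower bound holds and $O(\log p/(p\alpha^2)+\log^2p)$ public samples suffice.

The proof perturbs the third conditional moment of one coordinate, which Assumption 1(c) leaves free. The perturbation is chosen to imitate a change in that coordinate's coefficient. By itself it would violate (c) for the other coordinates, so it must be compensated exactly.

Let $d=\lfloor(p-1)/2\rfloor$ and $\lambda=d^{-1/2}$. Write $\mathbb E_0$ for expectation over independent uniform signs $\xi_1,\xi_2,\xi_3,z_1,\dots,z_d$, and set
$$U=\xi_1+\xi_2+\xi_3,\qquad\tau=\lambda\sum_iz_i,\qquad t=\tau+\lambda U.$$
Call a function $h(U,\tau)$ *$(k,\omega)$-matching* if, for every function $\chi$ and every polynomial $q$ of degree at most $k$,
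$$\mathbb E_0[h\,\chi(U)q(\tau)]=0,\qquad\mathbb E_0\big[\big((1+h)f(t)-f(t+\omega U)\big)\chi(U)q(\tau)\big]=0.\tag2$$

**Lemma 8.** For each $k\ge2$ there is $C_k$ such that, for all sufficiently large $d$ and all $0<\eta\le1$, there is a $(k,\eta\lambda^2)$-matching function with $|h|\le C_k\eta$ that also satisfies
$$\mathbb E_0[hU\varphi(\tau)]=\mathbb E_0[h(U^2-3)\varphi(\tau)]=\mathbb E_0[hz_i\varphi(t-\lambda z_i)]=0\tag3$$
for every function $\varphi$ and every $i$.

We tilt the covariate distribution by $1+h$. Equations (3) preserve Assumption 1(c). Equations (2) hide the tilt from the users' messages once the locations and signs of the $z_i$ are randomized. Taking $\eta\asymp1/\sqrt{m+1}$ hides it from the public data.

### 5.2 General Sub-Gaussian Case

**Theorem 9.** If Assumption 1(c) is removed from the definition of $\mathcal L_p$, then Theorem 6 holds with the error threshold $c_K\min\{1,\sqrt{p/(m+1)}\}$.

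In this larger class, a small error $\alpha$ requires $\Omega_K(p\alpha^{-2})$ public samples, even though the whitened coordinates of the hard instances are bounded by $\sqrt3$.

## 6 Conclusion and Open Problems

Under constant conditional moments, polynomially many private messages locate each coordinate of $w^*$ to within $1/\sqrt p$. Public data reduces this error by a further factor of $\sqrt{m+1}$. For logistic regression, neither factor can be improved.

Several questions remain. A logarithmic gap persists in $\ell_\infty$-norm. Our hard covariates have dependent coordinates, so the lower bound does not cover the subclass of product designs. The proof also uses the fact that the sigmoid satisfies no linear differential equation with polynomial coefficients. The probit link does satisfy one, and we do not know whether it needs public data at all.

## References

- A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 1990.
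- D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.
- M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- M. Erdogdu, M. Bayati and L. Dicker. Scalable approximations for generalized linear problems. *JMLR*, 2019.
- L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.
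- A. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics. *Information and Inference*, 2022.
- Y. Ma and H. Yang. Optimal locally private nonparametric classification with public data. *JMLR*, 2024.
- C. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *JRSS B*, 2017.
- G. Patrini, F. Nielsen, R. Nock and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
- J. Su, J. Xu and D. Wang. On PAC learning halfspaces in non-interactive local privacy model with public unlabeled data. arXiv:2209.08319, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- D. Wang, L. Hu, H. Zhang, M. Gaboardi and J. Xu. Generalized linear models in non-interactive local differential privacy with public data. *JMLR*, 2023. arXiv:1910.00482.
- K. Zheng, W. Mou and L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. *ICML*, 2017.
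- L. Zhu, M. Ding, V. Aggarwal, J. Xu and D. Wang. Improved analysis of sparse linear regression in local differential privacy model. *ICLR*, 2024.

## Appendix A. Background and Auxiliary Lemmas

**Lemma 10 (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1, with exponent $2/3$).** Let $X_1,\dots,X_N$ be independent and centered, with $\|X_i\|_{L_q}\le bq^{3/2}$ for all $q\ge1$. There is an absolute constant $C$ such that, for all $u>0$,
$$\mathbb P\Big(\Big|\frac1N\sum_iX_i\Big|>Cb\Big(\sqrt{\frac uN}+\frac{u^{3/2}}N\Big)\Big)\le2e^{-u}.$$

We also use two standard matrix facts. A symmetric $p\times p$ matrix with independent $\mathcal N(0,1)$ upper triangular entries has spectral norm at most $C\sqrt p$ with probability $0.998$ (Vershynin, 2018, Corollary 4.4.8). On $\{H\succeq cI\}$, the maps $H\mapsto H^{\pm1/2}$ are Lipschitz in spectral norm, with a constant depending only on $c>0$.

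## Appendix B. Proof of LDP

The statistics $xx^T$ and $xy$ have $\ell_2$-sensitivity at most $2r^2$ and $2rY$. Each release is therefore a Gaussian mechanism with parameters $(\epsilon/2,\delta/2)$. Composition and post-processing give Theorem 3. ∎

## Appendix C. Proofs in Section 4

Here $C$ denotes constants depending only on $\kappa,\rho,W,L,\bar c,M$. We write $t=\langle\theta^*,v\rangle$, $R^*=\mathbb ER(v,\theta^*)$ and $\|a\|_{\rm av}=\|a\|_2/\sqrt p$.

### C.1 Proof of Lemma 2

Let $\varphi''$ be bounded. Since $t=V_j+\theta_j^*v_j$, Taylor's formula with integral remainder gives
$$R_j^\varphi(v,\theta^*)=v_j\big[\varphi(t)-\varphi(V_j)-\theta_j^*v_j\varphi'(V_j)\big]-\theta_j^*\big[\varphi'(t)-\varphi'(V_j)\big].$$
By Assumption 1(c), both $v_j\varphi(V_j)$ and $(v_j^2-1)\varphi'(V_j)$ have mean zero. Thus
$$\mathbb E[v_j\varphi(t)]=\theta_j^*\mathbb E\varphi'(t)+\mathbb ER_j^\varphi(v,\theta^*).\tag4$$
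Taking $\varphi=f$, multiplying by $\Sigma^{-1/2}$ and using (1) gives the first identity.

For the second, we use the semigroup solution of Stein's equation (Barbour, 1990). Let $s=\|\theta^*\|_2$ and let $F$ have three bounded derivatives. Put $X_a=at+\sqrt{1-a^2}\,sZ$ and $g(t)=\int_0^1\mathbb E_ZF'(X_a)\,da$. Gaussian integration by parts gives
$$\frac d{da}\mathbb E_ZF(X_a)=t\,\mathbb E_ZF'(X_a)-as^2\,\mathbb E_ZF''(X_a).$$
Integrating over $a$ yields $F(t)-\mathbb EF(sZ)=tg(t)-s^2g'(t)$. By (4),
$$\mathbb EF(t)-\mathbb EF(sZ)=\sum_j\theta_j^*\,\mathbb ER_j^g(v,\theta^*).\tag5$$
The choice $F=f'$ proves the second identity. ∎

Since $|g''|\le\sup|F'''|$, the right side of (5) is at most $C\sup|F'''|/\sqrt p$ in absolute value. We use this below.

### C.2 Proof of Theorem 4

We need three lemmas, concerning the remainders, the scale equation and the private statistics.

**Lemma 11.** Let $\theta\in\mathcal C$, let $T$ be a matrix with $\|T-I\|_2\le1$, and put $\varrho=\|\theta-\theta^*\|_2+\|T-I\|_2$. Then
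$$\|R_j(Tv,\theta)\|_{L_q}\le Cq^{3/2}/p,\qquad\|S(Tv,\theta)\|_{L_2}\le C/\sqrt p,$$
$$\|\mathbb ER(Tv,\theta)-R^*\|_2+|\mathbb ES(Tv,\theta)-\beta^*|\le C\varrho/\sqrt p.$$
In particular, $\|R^*\|_2$, $\|b^*\|_\infty$ and $|\beta^*|$ are at most $C/\sqrt p$.

*Proof.* We have $g_s''(t)=\int_0^1a^2\,\mathbb Ef^{(4)}(at+\sqrt{1-a^2}\,sZ)\,da$. Hence $f''$ and $g_s''$ are bounded by $L$ and are $L$-Lipschitz, and $g_s''$ is also $L$-Lipschitz in $s$. The first line of the lemma follows from $|\theta_j|\le C/\sqrt p$ and sub-Gaussianity.

For the second line, change the factors of $R_j^\varphi$ one at a time:

- The prefactor $\theta_j^2$ changes by at most $C|\theta_j-\theta_j^*|/\sqrt p$.
- The cubic polynomial in $v_j$ changes by at most $C\varrho$ in $L_1$.
- The argument of $\varphi''$ changes by at most $C\varrho$ in $L_2$.
- When $\varphi=g_s$, the parameter $s$ changes by at most $\varrho$.

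By the Cauchy–Schwarz inequality, $\mathbb ER_j^\varphi$ changes by at most $C(|\theta_j-\theta_j^*|/\sqrt p+\varrho/p)$. The vector of these changes has $\ell_2$-norm at most $C\varrho/\sqrt p$. For $S$, use in addition that $\|\theta\|_2\le C$ and that $(\mathbb ER_j^{g_s})_j$ has $\ell_2$-norm at most $C/\sqrt p$. ∎

**Lemma 12.** Let $s^*=|\gamma|\|\theta^*\|_2$ and $\ell_*(c)=c(\Gamma(cs^*)+\beta^*)$. Under Assumptions 1 and 2(a), $|\ell'-\ell_*'|\le Cp^{-1/4}$ on $[0,\bar c]$.

*Proof.* By Lemma 2, $\langle x,w^{ols}\rangle=\gamma t+\langle v,R^*\rangle$, and the last term has $L_2$-norm at most $C/\sqrt p$. Applying (5) to $F(t)=f'(c\gamma t)$ gives $|\ell-\ell_*|\le C/\sqrt p$ on $[0,\bar c+1]$. Both functions have second derivative bounded by $C$ on this interval. A difference quotient with step $p^{-1/4}$ gives the claim. ∎

**Lemma 13.** If $c_0$ is small enough, then with probability at least $0.99$,
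$$\|p\hat\Sigma-A^2\|_2\le C\zeta,\qquad\|\hat w^{ols}-w^{ols}\|_\infty\le C\zeta.$$

*Proof.* Write $p\hat\Sigma=H+G$, where $H=\frac pn\sum_ix_ix_i^T$ and $G$ is the Gaussian noise. The entries of $G$ have variance at most $C\zeta^2/(p\log p)$. Let $g=p\hat g$. Computing variances,
$$\mathbb E\|H-A^2\|_F^2\le\frac{p^2r^4}n\le\frac{C\zeta^2}p,\qquad\mathbb E\|g-A^2w^{ols}\|_2^2\le\frac{p^2r^2Y^2(1+p\sigma^2)}n\le C\zeta^2.$$
Use Markov's inequality, the bound $\|\cdot\|_\infty\le\sqrt p\|\cdot\|_F$, and Appendix A. With probability at least $0.994$, each of $\|H-A^2\|_\infty$, $\|g-A^2w^{ols}\|_\infty$ and $\|G\|_2$ is at most $C\zeta$. This proves the first claim. Since $\|w^{ols}\|_\infty\le C$, a Neumann series also gives
$$\|H^{-1}\|_\infty\le C,\qquad\|H^{-1}g-w^{ols}\|_\infty\le C\zeta.$$

Put $u=\hat w^{ols}$, so that $u=H^{-1}g-H^{-1}Gu$. It remains to show $\|Gu\|_\infty\le C\zeta$, which we do by a standard leave-one-out argument.

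Let $G^{[j]}$ be $G$ with row and column $j$ set to zero. Let $u^{[j]}=(H+G^{[j]})^{-1}g$, or $0$ if the inverse does not exist. On the event above, $\|(H+G^{[j]})^{-1}\|_2\le C$ and $\|u^{[j]}\|_2\le C\sqrt p$. The row $G_j$ is independent of $u^{[j]}$. By Gaussian tails and a union bound, outside a further event of probability $0.002$ we have $|\langle G_j,u^{[j]}\rangle|\le C\zeta$ for all $j$.

Moreover, $(H+G^{[j]})(u-u^{[j]})=-(G-G^{[j]})u$, so
$$\|u-u^{[j]}\|_2\le C\big(|(Gu)_j|+\zeta|u_j|\big).$$
Since $\|G_j\|_2\le C\zeta$, it follows that
$$\|Gu\|_\infty\le C\zeta+C\zeta\|Gu\|_\infty+C\zeta^2\|u\|_\infty.$$
Also $\|u\|_\infty\le C+C\|Gu\|_\infty$. For small $c_0$, rearranging gives $\|Gu\|_\infty\le C\zeta$. ∎

**Proof of Theorem 4.** Fix messages for which the conclusion of Lemma 13 holds. All expectations below are over the public data. Let $\hat A=\sqrt p\,\hat\Sigma^{1/2}$ and $T=\hat A^{-1}A$. Then $\hat\Sigma^{-1/2}x=Tv$, and
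$$\|\hat A-A\|_2+\|\hat A^{-1}-A^{-1}\|_2+\|T-I\|_2\le C\zeta.$$

*Part 1: Stability of Scale.* Let $u=\hat w^{ols}-b$ and $u^*=\gamma w^*=w^{ols}-b^*$. Since $\|\hat\Sigma^{1/2}u\|_2=\|\hat Au\|_{\rm av}$ and $s^*=\|Au^*\|_{\rm av}$, the function $c\mapsto c(\Gamma(c\|\hat\Sigma^{1/2}u\|_2)+\beta)$ differs from $\ell_*$ on $[0,\bar c]$ by at most
$$e=C\big(\zeta+\|b-b^*\|_{\rm av}+|\beta-\beta^*|\big).$$
Lemma 2 gives $\ell_*(1/\gamma)=1$, and $1/\gamma\in[0,\bar c]$. The minimizer $\hat c$ therefore satisfies $|\ell_*(\hat c)-1|\le2e$. For large $p_0$, Lemma 12 gives $\ell_*'\ge M/2$, so $|\hat c-1/\gamma|\le4e/M$. As $\|u^*\|_\infty\le C$, for each $j$ we get
$$|\mathrm{Scale}(b,\beta)_j-w_j^*|\le C\big(\zeta+|b_j-b_j^*|+\|b-b^*\|_{\rm av}+|\beta-\beta^*|\big).\tag6$$
With Lemma 11, this gives $\|w^{(0)}-w^*\|_\infty\le C(\zeta+1/\sqrt p)$, which settles the case $m=0$.

*Part 2: One iteration.* Let $e_i=\mathbb E\|w^{(i)}-w^*\|_{\rm av}$. Projection onto $\mathcal C$ is non-expansive, so $\mathbb E\|\theta^{(i)}-\theta^*\|_2\le C(e_{i-1}+\zeta)$. Let $\tilde R_i$ be the mean of $\bar R_i$ given the earlier batches. Decompose $\hat\Sigma^{-1/2}\bar R_i-b^*=N_i+B_i$, where
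$$N_i=\sqrt p\,A^{-1}(\bar R_i-\tilde R_i),\qquad B_i=\sqrt p\,A^{-1}(\tilde R_i-R^*)+\sqrt p\,(\hat A^{-1}-A^{-1})\bar R_i.$$
Apply Lemma 11 conditionally on the earlier batches, and use $\|A^{-1}\|_\infty\le\rho$. This gives
$$\|(N_i)_j\|_{L_2}\le\frac C{\sqrt{p2^i}},\qquad\mathbb E\|B_i\|_2\le C(e_{i-1}+\zeta),\qquad\mathbb E|\bar S_i-\beta^*|\le\frac{C(2^{-i/2}+e_{i-1}+\zeta)}{\sqrt p}.\tag7$$
Taking the norm $\|\cdot\|_{\rm av}$ in (6) yields
$$e_i\le C\big(\zeta+(p2^i)^{-1/2}\big)+Cp^{-1/2}e_{i-1}.$$
For large $p_0$ the last coefficient is at most $1/2$. By induction, $e_i\le C(\zeta+(p2^i)^{-1/2})$.

*Part 3: Estimation error.* Apply (6) and (7) with $i=J$, using $\|B_J\|_\infty\le\|B_J\|_2$ and $2^J\ge(m+1)/2$. This proves the bound for each coordinate. Finally, Lemmas 10 and 11, with a union bound and integration of the tail, give
$$\mathbb E\|N_J\|_\infty\le\frac C{\sqrt p}\Big(\sqrt{\frac{\log p}m}+\frac{\log^{3/2}p}m\Big).$$
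The first term dominates when $m\ge\log^2p$, which proves the $\ell_\infty$ bound. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Lemma 8

Let $e_l$ be the elementary symmetric polynomial of degree $l$ in $z_1,\dots,z_d$. On the cube it is a polynomial of degree $l$ in $\tau$, and $e_0,\dots,e_d$ form an orthogonal basis of the functions of $\tau$. On multilinear polynomials define $\Lambda=\sum_i\partial_i$ and $\mathsf N=\sum_iz_i\partial_i$. Then
$$\Lambda e_l=(d-l+1)e_{l-1},\qquad\mathsf Ne_l=le_l,$$
with $e_{-1}=0$.

For $0\le a\le3$, let $K_a$ be the average of the multilinear monomials of degree $a$ in $\xi_1,\xi_2,\xi_3$. These form an orthogonal basis of the functions of $U$. We have $K_1=U/3$, $K_2=(U^2-3)/6$ and $K_3K_a=K_{3-a}$. For smooth $G$,
$$\mathbb E_0[K_aG(\lambda U)]=\lambda^a\,\mathbb EG^{(a)}(\lambda U_a),\tag8$$
where $U_a$ is $U$ with $a$ of its signs replaced by independent uniform variables on $[-1,1]$.

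For $\psi\in C_c^\infty(\mathbb R)$, let $\Psi$ be the multilinear polynomial that equals $\psi(\tau)$ on the cube. Define
$$h_\psi=\lambda^3\big[K_3\,\Lambda^3\Psi-(\mathsf N-1)(\mathsf N-2)(\mathsf N-3)\Psi\big].\tag9$$

*Part 1: Every $h_\psi$ satisfies (3).* The first two equations hold because $K_0$ and $K_3$ are orthogonal to $K_1$ and $K_2$.

For the third, by linearity it suffices to take $\Psi=e_l$. Then (9) is a homogeneous multilinear polynomial of degree $l$ in all $d+3$ signs. The quantity $t-\lambda z_i$ is a symmetric function of the $d+2$ signs other than $z_i$. So for a monomial $\pi$ of degree $l$, the expectation $\mathbb E_0[\pi z_i\varphi(t-\lambda z_i)]$ vanishes if $\pi$ omits $z_i$, and has one common value otherwise.

It is thus enough that the coefficients of the monomials containing $z_i$ sum to zero. For $l\le3$, no such monomial appears in (9). For $4\le l\le d$, the sum is $\lambda^3$ times
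$$(d-l+1)(d-l+2)(d-l+3)\binom{d-1}{l-4}-(l-1)(l-2)(l-3)\binom{d-1}{l-1}.$$
Both terms equal $(d-1)!/((l-4)!\,(d-l)!)$, so the sum is zero.

*Part 2: A finite linear system.* Let $\omega=\eta\lambda^2$. For monomials $q$, consider the equations
$$\mathbb E_0[\psi(\tau)q(\tau)]=0\qquad(\deg q\le k+3),\tag{10}$$
$$\lambda^{a-3}\mathbb E_0[h_\psi K_aq(t)f(t)]=\lambda^{a-3}\mathbb E_0\big[K_aq(t)\big(f(t+\omega U)-f(t)\big)\big]\qquad(0\le a\le3,\ \deg q\le k).\tag{11}$$
By (10), $\Psi$ involves only those $e_l$ with $l\ge k+4$. For each value of $U$, the function $h_\psi$ then involves only those with $l\ge k+1$. This is the first equation of (2). The functions $K_aq(t)$ span the same space as the functions $\chi(U)q(\tau)$, so (11) gives the second.

The right sides of (11) are $O_k(\eta)$. To see this, write
$$q(t)\big(f(t+\omega U)-f(t)\big)=\eta\lambda\,G_\tau(\lambda U),\qquad G_\tau(b)=b\,q(\tau+b)\int_0^1f'(\tau+b+u\eta\lambda b)\,du.$$
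On $[-3,3]$, the first three derivatives of $G_\tau$ are at most $C_k(1+|\tau|)^k$, whose mean is bounded uniformly in $d$. For $a\ge1$, equation (8) bounds the right side of (11) by $C_k\eta\lambda^{2a-2}$. For $a=0$, we have $G_\tau(0)=0$ and $\mathbb E_0U=0$. Hence $\mathbb E_0G_\tau(\lambda U)=O_k(\lambda^2)$, and the right side is again $O_k(\eta)$.

*Part 3: The limit of the system.* Put $\psi_\pm(\tau)=\psi(\tau\pm2\lambda)$. We have $\partial_i\Psi=\frac12z_i(\psi(\tau)-\psi(\tau-2\lambda z_i))$, and exactly $(d\pm\tau/\lambda)/2$ of the $z_i$ equal $\pm1$. Therefore
$$\lambda\Lambda\Psi=\frac{\psi_+-\psi_-}{4\lambda}-\frac\tau4(\psi_++\psi_--2\psi),\qquad\mathsf N\Psi=\tau\frac{\psi_+-\psi_-}{4\lambda}-\frac{\psi_++\psi_--2\psi}{4\lambda^2}.$$
Let $D=d/d\tau$, let $D^*=\tau-D$ be its adjoint under the Gaussian measure, and let $N=D^*D$. As $d\to\infty$, the two difference operators converge to $D$ and $N$. The same holds for their iterates applied to a fixed $\psi\in C_c^\infty$. The convergence is uniform for all derivatives, and the supports stay in a fixed compact set.

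Write $g=qf$ and apply (8) and the central limit theorem. For $a\ge1$, the second term of (9) contributes $O(\lambda^{2a})$ to the left side of (11), which therefore converges to
$$\mathbb E\big[\psi'''(Z)\,g^{(3-a)}(Z)\big]=\mathbb E\big[\psi(Z)\,(D^{*3}D^{3-a}g)(Z)\big].$$
For $a=0$ both terms of (9) contribute. The relation $DD^*-D^*D=1$ gives $D^{*3}D^3=N(N-1)(N-2)$, so the limit is
$$\mathbb E\Big[\psi(Z)\,\big(\{D^{*3}D^3-(N-1)(N-2)(N-3)\}g\big)(Z)\Big]=3\,\mathbb E\big[\psi(Z)\,((N-1)(N-2)g)(Z)\big].$$
The left side of (10) converges to $\mathbb E[\psi(Z)q(Z)]$.

*Part 4: The limiting functionals are linearly independent.* A linear relation among them gives polynomials $q_0,\dots,q_4$ such that $\mathcal Tf+q_4=0$ on $\mathbb R$, where
$$\mathcal T\varphi=3(N-1)(N-2)(q_0\varphi)+D^{*3}\big[(q_1\varphi)''+(q_2\varphi)'+q_3\varphi\big].$$
This is a differential operator with polynomial coefficients, and the relation extends meromorphically to $\mathbb C$.

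Suppose that $\mathcal T\ne0$ has order $j$. The sigmoid has a simple pole at every odd multiple of $\pi i$. At one of these poles the leading coefficient of $\mathcal T$ is nonzero, so $\mathcal Tf$ has a pole of order $j+1$ there. This contradicts $\mathcal Tf=-q_4$. Hence $\mathcal T=0$ and $q_4=0$.

For every polynomial $\varphi$, both $D^*\varphi$ and $N\varphi$ have Gaussian mean zero. Consequently
$$0=\mathbb E[(\mathcal Tq_0)(Z)]=6\,\mathbb E[q_0(Z)^2],$$
so $q_0=0$. The coefficients of $D^5$, $D^4$ and $D^3$ in $\mathcal T$ now show in turn that $q_1$, $q_2$ and $q_3$ vanish.

*Part 5: Solving the system.* By Part 4, there are $5k+8$ functions in $C_c^\infty$, depending only on $k$, that are dual to the $5k+8$ limiting functionals. On their span, the matrix of the system (10)–(11) converges to the identity. For all large $d$, the system therefore has a solution whose coefficients are $O_k(\eta)$. By Part 3, $h_\psi$ is bounded uniformly in $d$ for each of these fixed functions. The solution thus satisfies $|h_\psi|\le C_k\eta$. ∎

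### D.2 Proof of Theorem 6

**The two models.** Let $\mu_0$ be the law of $v$ in which $v_1=U/\sqrt3$ and $v_2,\dots,v_p$ are independent uniform signs. Put $x=v/\sqrt p$.

Let $s\in\{0,\pm1\}^{\{2,\dots,p\}}$ have exactly $d$ nonzero entries, and let $z_1,\dots,z_d$ be the products $s_iv_i$ over its support. Given a $(k,\omega)$-matching $h$ with $|h|\le1/2$, define two logistic models:

- $P_s$ has covariate law $(1+h)\mu_0$ and parameter $\sqrt p\,(\sqrt3\lambda,\ \lambda s)$. Its linear predictor is $t$.
- $P_s'$ has covariate law $\mu_0$ and parameter $\sqrt p\,(\sqrt3(\lambda+\omega),\ \lambda s)$. Its linear predictor is $t+\omega U$.

The first coordinates of the two parameters differ by $\sqrt{3p}\,\omega$.

**Lemma 14.** Suppose that $|h|,\omega\le\vartheta\le1/2$ and $k<d$, and let $\mathcal B=\binom{p-1}{k+1}$. For every protocol there is an $s$ such that the server's views under $P_s$ and $P_s'$ have total variation distance at most
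$$\vartheta\sqrt m+C\vartheta\epsilon\sqrt{n/\mathcal B}+4n\delta,$$
where $C$ is an absolute constant.

*Proof.* Draw $s$ uniformly at random.

*Public data.* Under $P_s$, replace the public sample by a sample from $\mu_0$. The divergence $\chi^2((1+h)\mu_0\|\mu_0)$ is at most $\vartheta^2$, so by Pinsker's inequality this changes the view by at most $\vartheta\sqrt m$ in total variation. The public data and the shared randomness now have the same law in both experiments and are independent of $s$. Condition on them. This fixes the randomizers.

*Removing $\delta$.* We use a simple version of the reduction from approximate to pure LDP (cf. Bun et al., 2018). Fix a record $o_0$, and for a randomizer $Q$ let $Q_0=Q(\cdot\mid o_0)$. For each of the finitely many records $o$, clip the measure $Q(\cdot\mid o)$ between $e^{-\epsilon}Q_0$ and $e^\epsilon Q_0$. By LDP, this changes it by at most $2\delta$ in $L_1$. Restore total mass one by moving toward the upper or lower envelope, which costs at most another $2\delta$.

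The resulting randomizer $\tilde Q$ is within total variation distance $2\delta$ of $Q$ and has densities $\phi(\cdot\mid o)\in[e^{-\epsilon},e^\epsilon]$ with respect to $Q_0$. Making this replacement for all users in both experiments costs $4n\delta$.

*One bounded statistic.* Let $\Delta_s(v,y)$ be the density of $P_s-P_s'$ with respect to $\mu_0$ times counting measure. Then
$$\Delta_s(v,1)=(1+h)f(t)-f(t+\omega U),\qquad\Delta_s(v,0)=h-\Delta_s(v,1),$$
and $|\Delta_s|\le3\vartheta$. Fix $(U,y)$. By (2),
$$\Delta_s=\sum_{l=k+1}^d\nu_l\sum_{I\subseteq\{2,\dots,p\},\,|I|=l}s^Iv^I,$$
where $s^I=\prod_{i\in I}s_i$, $v^I=\prod_{i\in I}v_i$, and $\nu_l$ does not depend on $s$. Parseval's identity gives $\nu_l^2\binom dl\le9\vartheta^2$.

The variables $s^I$ are orthogonal, with $\mathbb E_s(s^I)^2=\binom dl/\binom{p-1}l$ for $|I|=l$. Since $k+1\le l\le(p-1)/2$, we have $\binom{p-1}l\ge\mathcal B$. Now take any function $\varphi$ of the record, expand it in the basis $v^I$, and sum over the eight values of $(U,y)$. This gives
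$$\mathbb E_s\Big(\int\varphi\,d(P_s-P_s')\Big)^2\le\frac{C\vartheta^2}{\mathcal B}\sup|\varphi|^2.\tag{12}$$

*The messages.* For each message value $a$, apply (12) to $\varphi=\phi(a\mid\cdot)-1$. Then
$$\mathbb E_s\,\chi^2(\tilde QP_s\|\tilde QP_s')\le e^\epsilon\int\mathbb E_s\Big(\int(\phi(a\mid o)-1)\,d(P_s-P_s')(o)\Big)^2dQ_0(a)\le\frac{C\epsilon^2\vartheta^2}{\mathcal B}.$$
Given $s$, the messages are independent. Their total KL divergence therefore has mean at most $Cn\epsilon^2\vartheta^2/\mathcal B$. By Pinsker's and Jensen's inequalities, the stated bound holds on average over $s$, and hence for some $s$. ∎

**Proof of Theorem 6.** Take $k=K+1$ and $\eta=c/\sqrt{m+1}$, where $c>0$ is small and depends only on $K$. Let $\omega=\eta\lambda^2$, and let $h$ be given by Lemma 8.

*Both models belong to $\mathcal L_p$.* By (2), $h$ is orthogonal to every polynomial of degree at most two in $v$. So $(1+h)\mu_0$ is a probability measure with mean zero and identity covariance. Its density with respect to $\mu_0$ is at most $3/2$, and Khintchine's inequality gives $\kappa\le2$. For large $p$ we have $\|x\|_2\le2$, and $\omega\le\lambda/5$ gives $\|w^*\|_\infty\le3$.

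Assumption 1(c) holds for $P_s'$ by independence. For $P_s$, it follows from (3) for the first coordinate, from (3) and $z_i^2=1$ on the support of $s$, and from independence elsewhere.

It remains to check Assumption 2(b). For large $p$, both models have $\|\theta^*\|_2^2\le4/3$. Since $\frac14-\frac{a^2}{16}\le f'(a)\le\frac14$, we get $\gamma\ge1/6$ and $s^*\le1$. Gaussian integration by parts gives
$$\ell_*'(c)=\mathbb E[Z^2f'(cs^*Z)]+\beta^*\ge2M-C/\sqrt p\qquad(0\le c\le6).$$
By Lemma 12, $\ell'\ge2M-Cp^{-1/4}\ge M$.

*Testing.* For large $p$ we have $\mathcal B\ge p^K$. Lemma 14 with $\vartheta=O_k(\eta)$ gives an $s$ for which the two views are within $O_k(c)+0.04\le1/4$ in total variation. The first coordinates of the parameters differ by $\sqrt{3p}\,\eta/d>2\eta/\sqrt p$. No estimate lies within $\eta/\sqrt p$ of both. So under one of the two models, the error exceeds $\eta/\sqrt p$ with probability at least $(1-1/4)/2=3/8$. ∎

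### D.3 Proof of Corollary 7

The upper bounds follow from Theorem 4 and Markov's inequality.

For the lower bound, let $c=c_{K+2}$ and $m'+1=\lfloor c^2/(p\alpha^2)\rfloor$. Suppose that $m^*\le m'$. By ignoring extra samples, some protocol succeeds with $m'$ public samples. We have $\alpha^{-2}\le2p(m'+1)/c^2$, so $n\le(m'+1)p^{K+2}/\epsilon^2$ for large $p$. Also $\alpha\le c/\sqrt{p(m'+1)}$. By Theorem 6 the protocol fails with probability at least $3/8$, a contradiction. Hence $m^*+1>c^2/(p\alpha^2)$. ∎

### D.4 Proof of Theorem 9

Let $k=K+1$ and $\omega=c\min\{\lambda,(m+1)^{-1/2}\}$, with $c\le1/5$ small and depending only on $K$. For each of the four values $u$ of $U$, consider the following equations for $\psi_u$, over monomials $q$ of degree at most $k$:
$$\mathbb E_0[\psi_u(\tau)q(\tau)]=0,$$
$$\mathbb E_0[\psi_u(\tau)q(\tau)f(\tau+\lambda u)]=\mathbb E_0\big[q(\tau)\big(f(\tau+\lambda u+\omega u)-f(\tau+\lambda u)\big)\big].$$
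The right sides are $O_k(\omega)$. The left sides converge to the functionals $\mathbb E[\psi_u(Z)q(Z)]$ and $\mathbb E[\psi_u(Z)q(Z)f(Z)]$. These are linearly independent because $f$ is not a rational function. As in Part 5 of Appendix D.1, there are solutions with $|\psi_u|\le C_k\omega$. The function $h(U,\tau)=\psi_U(\tau)$ is then $(k,\omega)$-matching.

The checks in Appendix D.2 show that $P_s'\in\mathcal L_p$, with $\ell'\ge2M-o(1)$. They also give Assumptions 1(a), 1(b) and $\gamma\ge1/6$ for $P_s$. By (2), the two models have the same $w^{ols}$. Their covariate densities differ by a factor $1+O_k(\lambda)$, so their functions $\ell'$ differ by $O_k(\lambda)$ on $[0,6]$. Thus $P_s$ also satisfies Assumption 2(b).

For small $c$, Lemma 14 again gives total variation distance at most $1/4$. The first coordinates of the parameters now differ by $\sqrt{3p}\,\omega\ge c\min\{1,\sqrt{p/(m+1)}\}$, and the same testing argument completes the proof. ∎
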